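# REPLICABLE SPLIT-CONFORMAL CALIBRATION WITH NOTHING SHARED

Claude

*Autonomous unpublished manuscript*

## Abstract

Two laboratories that share neither a seed nor a public sample cannot be guaranteed to calibrate a model to the same prediction sets. The known proofs find a bad population for each sample size. A laboratory, however, has one population and a growing sample. We ask which fixed populations allow identical prediction sets with nothing shared, and we answer in terms of the tolerated coverage error. First, at a fixed tolerance every continuous score distribution does. Second, if the tolerance $\varepsilon_n$ shrinks with the sample size $n$, there is a zero–one law. One deterministic rule succeeds at almost every value of the population quantile when $\sum_n 1/(n^{3/2}\varepsilon_n)$ converges, and every rule fails at almost every value when it diverges. With $d$ class-conditional cutoffs, the best almost-everywhere probability of agreement is one of $1,\frac12,\dots,\frac1{d+1}$, and a series test says which. Third, exceptional populations always exist when the tolerance vanishes, and we compute their least possible Hausdorff dimension. Fourth, when the tolerance is $K$ times the sampling error, the order that a public sample attains, the populations that can be served have dimension up to exactly $\log 2/\log\frac{2(K-1)}{K-3}$ for $K>3$, and zero otherwise.

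## 1 Introduction

Split-conformal prediction turns a trained model into prediction sets by computing a cutoff from held-out scores (Vovk et al., 2005). Two analysts who do this on independent samples get different cutoffs, so neither can reproduce the other's sets. Anonymous (2027) repairs this by rounding cutoffs upward onto a grid placed by a shared seed or a public pilot sample. That paper also proves that some shared information is necessary. Yet one of its baselines, a fixed grid with no seed, shows no mismatch over a range of widths, because the quantile of the data pool happens to lie inside a cell (its Figure S3).

We ask whether such luck can last. The impossibility theorem fixes the sample size and then picks the population. We fix the population and let the sample grow. A tighter tolerance needs a finer grid, and each refinement may put a boundary next to the quantile. For which populations can any rule, grid or not, avoid this from some sample size on? Table 1 gives the answer for one cutoff.

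**Table 1: Populations on which two analysts who share nothing can eventually agree.** Here $\sigma_n=\sqrt{\alpha(1-\alpha)/n}$. Below the first row, populations are counted by their quantile. In the last row the mismatch must be at most $\rho_n\to0$ and rules may only raise the conformal cutoff.

| Tolerance $\varepsilon_n$ | Best possible set of populations | Result |
|---|---|---|
| constant | all | Theorem 1 |
| $n^{-a}$, $0<a<\frac12$ | all but a set of dimension $2a$ | Theorem 3 |
| $\sigma_n(\log n)^\gamma$, $\gamma>1$ | almost all | Theorem 2 |
| $\sigma_n(\log n)^\gamma$, $0<\gamma\le1$ | almost none | Theorem 2 |
| $K\sigma_n\sqrt{2\log(1/\rho_n)}$, $K>3$ | dimension up to $\log2/\log\frac{2(K-1)}{K-3}$ | Theorem 4 |

- *A fixed tolerance.* The mismatch can decay at any subexponential rate on every continuous population. It cannot decay exponentially on all of them (Theorem 1).
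- *A zero–one law.* With $d$ cutoffs and $j\le d$, agreement with probability $1/j$ is attainable almost everywhere exactly when $\sum_n n^{-1}(\sigma_n/\varepsilon_n)^j$ converges. Otherwise no rule exceeds $1/(j+1)$ on a set of positive measure (Theorem 2).
- *The exceptions.* At tolerance $n^{-a}$, every rule drops to $1/(j+1)$ on a set of dimension at least $d-j(1-2a)$. One rule attains all these dimensions at once (Theorem 3).
- *The pilot's price without a pilot.* At the order of tolerance that a public sample achieves, the largest sets that can be served are Cantor sets, and we find their dimension (Theorem 4).

**Related work.** Replicability with a shared seed is due to Impagliazzo et al. (2022). The closest results without a seed hold at one sample size and in the worst case. Besides the impossibility theorem of Anonymous (2027), Papamichalis et al. (2026) show that a fixed grid confines all analysts to two cutoffs and that two is optimal. For $d$ parameters the optimal list size is $d+1$ (Dixon et al., 2023), and Chen et al. (2026) determine its sample complexity up to logarithms. Chase et al. (2023) use topology to bound the probability of the likeliest output. Hopkins et al. (2024) relate replicable estimators to tilings that cover most parameters at a given sample size. Our Lemmas 1 and 2 are local versions of these brick-tiling and covering arguments. What we add is the behaviour of one population across all sample sizes.

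The rule of Theorem 1 adapts Cover's (1973) test for a rational mean; see also Dembo & Peres (1994). Theorems 2 and 3 are modelled on the Khintchine and Jarník–Besicovitch theorems of Diophantine approximation, and we use the mass transference principle of Beresnevich & Velani (2006). Theorem 4 reduces to the extremality of symmetric Cantor sets among porous sets, which goes back to Salli (1991). Mendel & Naor (2013) study the related trade-off between separation and dimension in general metric spaces.

## 2 Preliminaries

**Split conformal.** Fix $\alpha\in(0,1)$ and put $p=1-\alpha$ and $\sigma_n=\sqrt{\alpha p/n}$. There are $d\ge1$ groups, for instance classes, each with its own cutoff. Ordinary calibration is $d=1$. A *population* is a vector $F=(F_1,\dots,F_d)$ of continuous score distribution functions, with quantiles $q_i=F_i^{-1}(p)$. Each analyst draws $n$ independent scores from each $F_i$. The raw cutoff $\widetilde\tau_i$ is the $k$-th smallest in group $i$, where $k=\lceil p(n+1)\rceil$. Only large $n$ matter, so we assume $k\le n$. On $\mathbb R^d$, $\|\cdot\|$ is the maximum norm.

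A population satisfies the *margin condition* if each $F_i$ has a density between two positive constants near $q_i$. The analysts need not know the constants.

**Replicability.** An *unshared calibrator* is a sequence of measurable maps, one for each $n$, from an analyst's scores and private randomness to a cutoff vector $\tau_n\in[-\infty,\infty]^d$. It is *upward* if $\tau_n\ge\widetilde\tau$ in every coordinate. An upward calibrator has marginal coverage at least $1-\alpha$ in every group, for every population and every $n$. All rules that we construct are deterministic and upward.

**Definition 1 (Identity).** *Given tolerances $\varepsilon_n$, a vector $v$ is* accurate *if $|F_i(v_i)-p|\le\varepsilon_n$ for all $i$. For two independent analysts $A$ and $B$, put*
$$I_n(F)=\mathbb P(\tau_n^A=\tau_n^B\text{ and this vector is accurate}),\qquad I_\infty(F)=\liminf_{n\to\infty}I_n(F).$$

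**The test family.** Our lower bounds use one location family. Let $G$ be the asymmetric Laplace law with density $g(x)=e^{x/p}$ for $x\le0$ and $g(x)=e^{-x/\alpha}$ for $x>0$. For $\theta\in\mathbb R^d$, let $F_\theta$ have components $G(\cdot-\theta_i)$. This population satisfies the margin condition, has quantile vector $\theta$, and has density one at each quantile. Distinct cutoffs have distinct coverage under $F_\theta$, so the lower bounds also apply to equality of the prediction-set maps.

## 3 Every population at a fixed tolerance

**Theorem 1 (Fixed tolerance).** *Let $\varepsilon_n=\varepsilon\in(0,\min(\alpha,p))$.*

(i) *Let $\rho_n\in(0,1)$ with $\log(1/\rho_n)=o(n)$. There is an upward unshared calibrator with the following properties for every population $F$. Its marginal coverage in each group lies in $[p,p+\varepsilon]$ for all $n\ge12/\varepsilon$, and $I_n(F)\ge1-\rho_n$ for all $n\ge n_0(F)$.*

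(ii) *No unshared calibrator has, for every $\theta$, a constant $c(\theta)>0$ with $I_n(F_\theta)\ge1-e^{-c(\theta)n}$ for all large $n$.*

*(Proof: Appendix B.)*

The rule lists the rational numbers and deploys the first one whose empirical coverage is close to a window just above $1-\alpha$. It is consistent with the known impossibility theorem because $n_0(F)$ is unbounded in $F$.

## 4 A zero–one law for vanishing tolerance

In this section and the next, $\varepsilon_n$ decreases to zero and $\sigma_n/\varepsilon_n\to0$. The lower bounds carry over to all smaller tolerances. For $1\le j\le d$ define
$$T_j=\sum_n\frac1n\Big(\frac{\sigma_n}{\varepsilon_n}\Big)^j .$$

> **Algorithm 1** Upward rounding onto fixed bricks
>
> **Require:** the widths $b_m=\varepsilon_{4^m}/\lambda_m$, with the slowly growing $\lambda_m$ of Appendix C.
>
> 1. Compute the raw cutoffs $\widetilde\tau_1,\dots,\widetilde\tau_d$, and set $m=\lceil\log_4n\rceil$ and $b=b_m$.
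> 2. For $i=1,\dots,d$ in turn, set $u_i=\sum_{l<i}2^{-l}(\nu_l\bmod2)$ and $\nu_i=\lceil\widetilde\tau_i/b-u_i\rceil$.
> 3. Deploy the cutoff $b(\nu_i+u_i)\in[\widetilde\tau_i,\widetilde\tau_i+b)$ in group $i$.

**Theorem 2 (Zero–one law).** *Let $1\le j\le d$.*

(i) *Algorithm 1 has $I_\infty(F)\ge1/(d+1)$ for every population with the margin condition. It has $I_\infty(F)\ge1/j$ for every such population whose quantile vector avoids a fixed set $E_j\subset\mathbb R^d$. If $T_j<\infty$, then $E_j$ has Lebesgue measure zero.*

(ii) *If $T_j=\infty$, then every unshared calibrator has $I_\infty(F_\theta)\le1/(j+1)$ for almost every $\theta$.*

*(Proof: Appendix C.)*

For example, at $\varepsilon_n=\sigma_n(\log n)^\gamma$ with $\gamma>0$, the best limiting identity attainable almost everywhere is exactly
$$\frac1{1+\min\{d,\lfloor1/\gamma\rfloor\}}.$$

**Why a series decides.** Every cube of side about $\varepsilon_n$ contains parameters at which no accurate output has probability above $1/(j+1)$. Sampling noise blurs them into a region of relative volume of order $(\sigma_n/\varepsilon_n)^j$. A rule may try to place these regions where it has already failed. The proof shows that it still loses new volume of this order each time $n$ quadruples.

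**What a seed buys.** Take $d=1$. Averaged over its seed, rounding at width $\sqrt{\sigma_n\varepsilon_n}$ has identity tending to one under the margin condition (Anonymous, 2027, Theorem 5). Once the seed is fixed, the rule is an unshared calibrator. So if $T_1=\infty$, every value of the seed has $I_\infty(F_\theta)\le\frac12$ for almost every $\theta$. On a typical population the seed thus saves a factor of about $\log n$ in tolerance, and only on average over seeds.

The margin condition can be dropped if the exceptions are counted in the level instead.

**Proposition 1 (Every law, almost every level).** *Let $d=1$ and $T_1<\infty$, and let each analyst run Algorithm 1 on the first $n$ scores of its own i.i.d. stream. For every continuous $F$ and almost every $\alpha$, with probability one $\tau_n^A=\tau_n^B$ for all large $n$. If $F$ is absolutely continuous, the common cutoff is also accurate for all large $n$. (Proof: Appendix C.)*

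## 5 The exceptional populations

**Theorem 3 (Size of the exceptional set).**

(i) *Every unshared calibrator has $I_\infty(F_\theta)\le1/(d+1)$ on a dense $G_\delta$ set of $\theta$.*

(ii) *Let $\varepsilon_n=n^{-a}$ with $0<a<\frac12$, and let $1\le j\le d$. Every unshared calibrator satisfies*
$$\dim_H\Big\{\theta: I_\infty(F_\theta)\le\frac1{j+1}\Big\}\ \ge\ d-j(1-2a).$$
*For Algorithm 1, $\dim_HE_j\le d-j(1-2a)$, so equality holds for every $j$.*

*(Proof: Appendix D.)*

Part (i) shows that Theorem 1 needs a fixed tolerance. However slowly $\varepsilon_n$ vanishes, the worst-case value $1/(d+1)$ recurs at a single population, and such populations are topologically generic.

## 6 The pilot's price without a pilot

Let $d=1$ and $\rho_n\to0$, and put
$$r_n=\sigma_n\sqrt{2\log(1/\rho_n)}.$$
To first order, this is the deviation that the raw cutoff's coverage exceeds with probability $\rho_n$. Assume $r_n\to0$ and $r_{n+1}/r_n\to1$, which holds for $\rho_n=1/\log n$ and for $\rho_n=1/n$. A calibrator *serves* $F$ if $I_n(F)\ge1-\rho_n$ for all large $n$.

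With a pilot of size $n$, every population is served at tolerance $O(r_n)$ (Anonymous, 2027, Corollary 2). The next theorem says how much of this survives without the pilot.

**Theorem 4 (Exact dimension).** *Let $\varepsilon_n=Kr_n$. The supremum of $\dim_H\{\theta:F_\theta\text{ is served}\}$ over upward unshared calibrators is*
$$D(K)=\begin{cases}0,&0<K\le3,\\[2pt] \log2\Big/\log\dfrac{2(K-1)}{K-3},&K>3.\end{cases}$$
*For $3<K'<K$, a deterministic grid serves every $F$ that has $F'(q)=1$ and whose quantile lies in a fixed Cantor set of dimension $D(K')$. (Proof: Appendix E.)*

**Why three.** A served quantile lies between $r_n$ and $Kr_n$ below the cutoff deployed for it. Quantiles that share a cutoff therefore span at most $(K-1)r_n$. Quantiles with different cutoffs must be $2r_n$ apart. As $r_n$ shrinks, each cluster must split and give up a fraction $2/(K-1)$ of its length, which leaves something only if $K>3$. At $K=7$ the extremal set is the middle-thirds Cantor set.

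## 7 Conclusion

We asked which fixed populations let two analysts deploy the same prediction sets with nothing shared. All do at a fixed tolerance, and almost all do down to a tolerance of about $\log n/\sqrt n$. Below that almost none do, and at the pilot's order the dimension of what remains is given by Theorem 4.

The results are asymptotic. The sample size from which agreement holds depends on the population, so they do not replace the finite-sample certificates that a seed or pilot provides. The lower bounds concern rules that output cutoffs, $d$ is fixed, and the grid of Theorem 4 is tuned to the density at the quantile.

# Appendix

## A Standard facts

**Cited results.** We use four, where $\mathcal H^s$ denotes Hausdorff measure.

- *DKW inequality* (Massart, 1990). An empirical distribution function satisfies $\mathbb P(\|\widehat F_n-F\|_\infty>t)\le2e^{-2nt^2}$.
- *Lebesgue's covering theorem.* If open sets cover a closed $j$-dimensional cube and none meets two opposite faces, then some point lies in $j+1$ of them.
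- *Mass transference* (Beresnevich & Velani, 2006, Theorem 2). Let $0<s<j$, and let $B(x_i,w_i)$ be a sequence of balls in $\mathbb R^j$ with $w_i\to0$. If almost every point lies in infinitely many of the balls $B(x_i,w_i^{s/j})$, then $\mathcal H^s(\limsup_iB(x_i,w_i))=\infty$.
- *Slicing* (Mattila, 1995, Theorem 7.7). For $E\subset\mathbb R^j\times\mathbb R^{d-j}$ with slices $E_y\subset\mathbb R^j$, and $0\le s\le j<d$, the upper integral of $\mathcal H^s(E_y)$ over $y$ is at most a constant times $\mathcal H^{s+d-j}(E)$.

**Collisions.** Write $\pi(v)=\mathbb P(\tau_n=v)$, and $\pi_\theta(v)$ when the population is $F_\theta$. Almost surely, independent copies coincide only at atoms, so
$$I_n(F)=\sum_{v\text{ accurate}}\pi(v)^2\le\max_{v\text{ accurate}}\pi(v).\tag{1}$$

**The raw cutoff.** The variable $U=F_i(\widetilde\tau_i)$ is the $k$-th order statistic of $n$ uniforms, and $np\le k<np+2$. Hence $(U-p)/\sigma_n$ is asymptotically standard normal. Also $\mathbb P(U\le x)=\mathbb P(\mathrm{Bin}(n,x)\ge k)$. If $t_n\to0$ and $nt_n\to\infty$, Bernstein's inequality therefore gives
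$$\mathbb P(|U-p|\ge t_n)\le2\exp\{-(1-o(1))\,t_n^2/(2\sigma_n^2)\}.\tag{2}$$

**The test family.** Let $\mathbb P_\theta$ be the law of one analyst's scores and private randomness. The function $\log g$ is Lipschitz with constant $L=1/\min(\alpha,p)$. Differentiating under the expectation gives
$$\frac{d}{dt}\mathrm{KL}\big(G\,\|\,G(\cdot-t)\big)=\frac{G(t)}p-\frac{1-G(t)}\alpha=\frac{G(t)-p}{\alpha p}.$$
Since $G(0)=p$ and $g\le1$, this divergence is at most $t^2/(2\alpha p)$. Summing over the scores and applying Pinsker's inequality,
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le\frac{d\,\|\theta-\theta'\|^2}{2\sigma_n^2},\qquad|\pi_\theta(v)-\pi_{\theta'}(v)|\le\frac{\sqrt d\,\|\theta-\theta'\|}{2\sigma_n}.\tag{3}$$
The laws $\mathbb P_\theta$ are mutually absolutely continuous, so $\tau_n$ has the same countable set of atoms under each. By (1), $I_n(F_\theta)$ is measurable in $\theta$. Finally, if $\varepsilon_n\to0$, then $g(0)=1$ gives, uniformly in $\theta$,
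$$v\text{ accurate for }F_\theta\quad\Longrightarrow\quad\|v-\theta\|\le(1+o(1))\varepsilon_n.\tag{4}$$

## B Proof of Theorem 1

(i) Enumerate the rationals as $z_1,z_2,\dots$, and put
$$W=[p+\varepsilon/3,\ p+2\varepsilon/3],\qquad t_n=\min\Big\{\varepsilon/6,\ \sqrt{\log(4d/\rho_n)/(2n)}\Big\}.$$
Then $t_n\to0$. Let $n\ge12/\varepsilon$. In each group, deploy the first $z_l$ with $\operatorname{dist}(\widehat F_n(z_l),W)\le t_n$. For smaller $n$, or on the null event of tied scores, deploy the raw cutoff. We drop the group index.

Such a $z_l$ exists, because $W$ contains a multiple of $1/n$, and $\widehat F_n$ takes that value on an interval. It satisfies
$$k/n<p+\varepsilon/6\le\widehat F_n(z_l)\le p+5\varepsilon/6.$$
So it lies between the order statistics of ranks $k$ and $\lfloor n(p+5\varepsilon/6)\rfloor+1$. The order statistic of rank $i$ has mean coverage $i/(n+1)$. Hence the rule is upward and its marginal coverage lies in $[p,p+\varepsilon]$.

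By continuity there is a first rational $z_{l^*}$ with $F(z_{l^*})\in W$, and it is accurate. Since $W$ is closed, the finitely many values $F(z_l)$ with $l<l^*$ are at distance at least some $\gamma>0$ from $W$. If $2t_n<\gamma$ and $\|\widehat F_n-F\|_\infty\le t_n$, the rule deploys $z_{l^*}$. By DKW and a union bound over groups and analysts, $1-I_n(F)\le4de^{-2nt_n^2}=\rho_n$ for large $n$.

(ii) Suppose such a calibrator exists. By (1), for each $\theta$ and all large $n$ there is an accurate $v_n(\theta)$ with $\mathbb P_\theta(\tau_n\ne v_n(\theta))\le e^{-c(\theta)n}$. The likelihood ratio $d\mathbb P_{\theta'}/d\mathbb P_\theta$ is at most $e^{ndL\|\theta-\theta'\|}$. If $dL\|\theta-\theta'\|<c(\theta)$, it follows that $\pi_{\theta'}(v_n(\theta))\to1$, and so $v_n(\theta')=v_n(\theta)$ for all large $n$.

Eventual equality of the sequences $v_n(\theta)$ is thus an equivalence relation with open classes. As $\mathbb R^d$ is connected, there is only one class. But $\varepsilon<\min(\alpha,p)$ confines accurate vectors to a bounded distance from $\theta$, so distant parameters cannot share one. This is a contradiction. $\square$

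## C Proofs for Section 4

Put $\xi_m=2^{-m}/\varepsilon_{4^m}$, so that $\xi_m\to0$. For $4^{m-1}<n\le4^m$, monotonicity of $\varepsilon_n$ gives
$$\tfrac12\sqrt{\alpha p}\;\xi_{m-1}\le\sigma_n/\varepsilon_n\le2\sqrt{\alpha p}\;\xi_m.$$
The sum of $1/n$ over this block lies between $\frac34$ and $3$. Hence $T_j<\infty$ if and only if $\sum_m\xi_m^j<\infty$.

Choose $0<\lambda_m\le m$, independently of $\alpha$, such that
$$\lambda_m\to\infty,\qquad\lambda_m^2\xi_m\to0,\qquad\sum_m(\lambda_m^2\xi_m)^j<\infty\ \text{ whenever }T_j<\infty.\tag{5}$$
If no $T_j$ is finite, take $\lambda_m=\min\{m,\xi_m^{-1/4}\}$. Otherwise let $j$ be the least index with $T_j<\infty$, put $R_m=\sum_{l\ge m}\xi_l^j$, and take $\lambda_m=\min\{m,R_m^{-1/(4j)}\}$. This works because $\sum_m\xi_m^j/\sqrt{R_m}\le2\sqrt{R_1}$.

**Lemma 1 (Bricks near a point).** *Let $\Lambda=2^{-d}b\,\mathbb Z$ and $2\delta<2^{-d}b$. As $\widetilde\tau$ ranges over the cube $\|\widetilde\tau-q\|\le\delta$, Algorithm 1 produces at most $1+\#\{i:\operatorname{dist}(q_i,\Lambda)\le\delta\}$ outputs.*

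*Proof.* Let $V_i$ be the set of prefixes $(\nu_1,\dots,\nu_i)$ that occur on the cube, with $|V_0|=1$. We show by induction that distinct members of $V_i$ differ modulo 2, and that $|V_i|\le|V_{i-1}|+\mathbf 1\{\operatorname{dist}(q_i,\Lambda)\le\delta\}$.

By the induction hypothesis, distinct prefixes in $V_{i-1}$ have distinct offsets $u_i\in[0,1)$. Their lattices $b(u_i+\mathbb Z)$ are therefore disjoint subsets of $\Lambda$. A prefix has one extension unless its lattice meets $[q_i-\delta,q_i+\delta]$. That interval contains at most one point of $\Lambda$. So at most one prefix has more than one extension, and it has two, with consecutive values of $\nu_i$. This proves both claims. The output is a function of $(\nu_1,\dots,\nu_d)$. $\square$

A *$j$-slice* is a copy of $\mathbb R^j$ obtained by fixing the last $d-j$ coordinates of $\theta$.

**Lemma 2 (Holes).** *The following holds for all large $n$, every unshared calibrator, every $j$-slice and every $\eta\in(0,1]$. Each point $y$ of the slice is within $4\varepsilon_n$ of a point $x$ of the slice such that*
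$$I_n(F_\theta)\le\frac1{j+1}+\eta\qquad\text{whenever }\|\theta-x\|\le\eta\sigma_n/\sqrt d.$$

*Proof.* Take $n$ so large that $\sigma_n<\varepsilon_n$ and the bound in (4) is at most $2\varepsilon_n$. For $v\in\mathbb R^d$, let $O_v$ be the set of $\theta$ in the slice with $\|\theta-v\|<3\varepsilon_n$ and $\pi_\theta(v)>1/(j+1)$. These sets are open by (3) and have diameter at most $6\varepsilon_n$. No point lies in $j+1$ of them, because probabilities sum to at most one. By Lebesgue's theorem they miss some point $x$ of the cube of side $8\varepsilon_n$ centred at $y$.

Let $\|\theta-x\|\le\eta\sigma_n/\sqrt d$, and let $v$ be accurate for $F_\theta$. Then $\|v-x\|<3\varepsilon_n$, and $x\notin O_v$ forces $\pi_x(v)\le1/(j+1)$. By (3), $\pi_\theta(v)\le1/(j+1)+\eta$. Now apply (1). $\square$

### Proof of Theorem 2

(i) Put $\delta_m=\lambda_m2^{-m}$. By (5), $\delta_m/b_m=\lambda_m^2\xi_m\to0$, so Lemma 1 applies for large $m$.

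Let $F$ satisfy the margin condition, and let $m=\lceil\log_4n\rceil$. The lower density bound gives $\|\widetilde\tau-q\|=O_{\mathbb P}(2^{-m})$. So $\|\widetilde\tau-q\|\le\delta_m$ with probability tending to one. Every output on this cube is within $\delta_m+b_m=o(\varepsilon_n)$ of $q$. By the upper density bound, all these outputs are accurate for large $n$. If there are at most $\ell$ of them, then (1) and Cauchy–Schwarz give $I_n(F)\ge(1-o(1))/\ell$.

Lemma 1 always allows $\ell=d+1$. It allows $\ell=j$ unless $q$ lies in
$$B_{j,m}=\{q:\text{at least }j\text{ coordinates are within }\delta_m\text{ of }2^{-d}b_m\mathbb Z\}.$$
Define $E_j=\limsup_mB_{j,m}$. In any unit cube, $B_{j,m}$ has volume $O((\delta_m/b_m)^j)$. If $T_j<\infty$, these volumes are summable by (5), and $E_j$ is null by Borel–Cantelli.

(ii) Fix a $j$-slice, $\eta\in(0,1]$ and an integer $N$. Inside the slice, let
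$$\Gamma=\Big\{\theta\in[-N,N]^j: I_n(F_\theta)>\frac1{j+1}+\eta\text{ for all }n\ge N\Big\}.$$
By countable unions and Fubini's theorem, it suffices to show that the $j$-dimensional volume $V$ of $\Gamma$ is zero. Suppose $V>0$.

For $n=4^m$ put $w_m=\eta\sigma_n/\sqrt d$, and define the shell
$$H_m=\{x\in\mathbb R^j: w_m/2<\operatorname{dist}(x,\Gamma)<w_m\}.$$
Since $w_{m+1}=w_m/2$, the shells are disjoint. They lie in a bounded set, so their volumes are summable.

For large $m$, take a maximal subset of $\Gamma$ whose points are more than $10\varepsilon_n$ apart. Cubes of side $20\varepsilon_n$ around these points cover $\Gamma$, so there are at least $V/(20\varepsilon_n)^j$ of them. For each such point $y$, Lemma 2 gives an $x$ with $\|x-y\|\le4\varepsilon_n$ and $\operatorname{dist}(x,\Gamma)\ge w_m$. The segment from $y$ to $x$ contains a point at distance exactly $3w_m/4$ from $\Gamma$. The open cube of side $w_m/2$ centred there lies in $H_m$. These cubes are disjoint, because their centres are more than $2\varepsilon_n$ apart. Therefore
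$$\operatorname{vol}(H_m)\ge V\Big(\frac{w_m}{40\,\varepsilon_{4^m}}\Big)^j=V\Big(\frac{\eta\sqrt{\alpha p}}{40\sqrt d}\Big)^j\xi_m^j.$$
The right side is not summable when $T_j=\infty$, a contradiction. $\square$

### Proof of Proposition 1

Let $M_m$ be the maximum of $\|\widehat F_n-F\|_\infty+2/n$ over both analysts and all $4^{m-1}<n\le4^m$. It does not depend on $\alpha$, and it bounds $|F(\widetilde\tau)-p|$ throughout the block. The sequence $n\|\widehat F_n-F\|_\infty$ is a submartingale, and DKW bounds its second moment by $n$. Doob's maximal inequality gives $\mathbb EM_m=O(2^{-m})$. By (5), $\sum_m\mathbb EM_m/b_m<\infty$, so almost surely
$$\sum_mM_m/b_m<\infty.$$

Fix such an outcome and an integer $N$, and let $F(-N)<p<F(N)$. If the analysts disagree in block $m$, a point $z\in b_m\mathbb Z$ lies between their raw cutoffs, so $|F(z)-p|\le M_m$. For large $m$ this forces $|z|\le N$. The set of $p$ within $M_m$ of some $F(z)$ with $z\in b_m\mathbb Z\cap[-N,N]$ has measure at most $2M_m(2N/b_m+1)$, which is summable. By Borel–Cantelli, almost every $p$ sees only finitely many disagreements. Fubini's theorem exchanges "almost surely" and "almost every".

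If $F$ is absolutely continuous, then $0<F'(q)<\infty$ for $F$-almost every $q$, that is, for almost every $\alpha$. At such a level, $|\widetilde\tau-q|=O(M_m)=o(b_m)$. Hence $|F(\tau_n)-p|=O(b_m)=o(\varepsilon_n)$. $\square$

## D Proof of Theorem 3

Apply Lemma 2 with $\eta=1/\log n$, and put $w_n=\sigma_n/(\sqrt d\log n)$. In a $j$-slice, each $y\in\varepsilon_n\mathbb Z^j\cap[-n,n]^j$ yields a point $x$. Call the open Euclidean ball $B(x,w_n)$ in the slice a *hole of stage $n$*. Each stage has finitely many holes. Every fixed point of the slice is within $5\varepsilon_n$ of the centre of a hole of stage $n$ once $n$ is large. A point $\theta$ that lies in infinitely many holes has $I_\infty(F_\theta)\le1/(j+1)$.

(i) Take $j=d$. For each $N$, the union of the holes of stages $n\ge N$ is open and dense. By Baire's theorem, the intersection of these unions is a dense $G_\delta$.

(ii) Let $0<s<2aj$. Then $w_n^{s/j}/\varepsilon_n\to\infty$, so every point of the slice lies in infinitely many of the enlarged balls $B(x,w_n^{s/j})$. By mass transference, the set $\{\theta:I_\infty(F_\theta)\le1/(j+1)\}$ has infinite $\mathcal H^s$ measure in every $j$-slice. Its dimension is therefore at least $s+d-j$, directly if $j=d$ and by slicing otherwise. Let $s\uparrow2aj$.

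For Algorithm 1, $b_m=2^{-2am}/\lambda_m$ and $\delta_m=\lambda_m2^{-m}$, where $1\le\lambda_m\le m$ for large $m$. In a unit cube, $B_{j,m}$ is covered by $O(b_m^{-j}\delta_m^{-(d-j)})$ cubes of side $2\delta_m$. For $s>d-j+2aj$, the series $\sum_mb_m^{-j}\delta_m^{\,s-d+j}$ converges. So $\mathcal H^s(E_j)=0$. $\square$

## E Proof of Theorem 4

**Lemma 3 (Change of measure).** *Fix $c\in(0,1)$. For all large $n$, if $|\theta-\theta'|\le cr_n$ and $\mathbb P_{\theta'}(A)\ge\frac13$, then $\mathbb P_\theta(A)>\rho_n$.*

*Proof.* Let $Z=\log(d\mathbb P_{\theta'}/d\mathbb P_\theta)$. Under $\mathbb P_{\theta'}$ its mean is at most $c^2\log(1/\rho_n)$, by (3). It is a sum of $n$ independent terms bounded by $Lr_n$ in absolute value. By Chebyshev's inequality, with $\mathbb P_{\theta'}$-probability at least $\frac89$,
$$Z\le z_n:=c^2\log(1/\rho_n)+3Lr_n\sqrt n=(c^2+o(1))\log(1/\rho_n).$$
Hence $\mathbb P_\theta(A)\ge e^{-z_n}\,\mathbb P_{\theta'}(A\cap\{Z\le z_n\})\ge\frac29\rho_n^{\,c^2+o(1)}>\rho_n$. $\square$

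The served set grows with $K$, and $D(K)\to0$ as $K\downarrow3$. It therefore suffices to treat $K>3$.

**Step 1: Served quantiles form separated clusters.** Fix an upward unshared calibrator and $c\in(0,1)$. The served set is the union over integers $N$ of
$$\Gamma=\{\theta\in[-N,N]:I_n(F_\theta)\ge1-\rho_n\text{ for all }n\ge N\}.$$
Fix $N$. By (1), for $\theta\in\Gamma$ and $n\ge N$ there is an accurate $v_n(\theta)$ with $\mathbb P_\theta(\tau_n\ne v_n(\theta))\le\rho_n$. Three facts hold for all $n\ge n_1$, where $n_1$ does not depend on $\theta$.

(a) $v_n(\theta)\le\theta+Kr_n/c$. This follows from (4).

(b) $v_n(\theta)\ge\theta+cr_n$. Put $\theta'=\theta+cr_n$. Then $\mathbb P_{\theta'}(\widetilde\tau\ge\theta')=\mathbb P(U\ge p)\to\frac12$, so Lemma 3 gives $\mathbb P_\theta(\widetilde\tau\ge\theta')>\rho_n$. This event must meet $\{\tau_n=v_n(\theta)\}$, and the calibrator is upward.

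(c) If $\theta_1,\theta_2\in\Gamma$ and $|\theta_1-\theta_2|\le2cr_n$, then $v_n(\theta_1)=v_n(\theta_2)$. Otherwise one of the events $\{\tau_n\ne v_n(\theta_i)\}$ has probability at least $\frac12$ at the midpoint. By Lemma 3 it then has probability above $\rho_n$ at $\theta_i$, a contradiction.

Put $Q=K/c-c$. By (c), the points of a finite chain in $\Gamma$ with steps shorter than $2cr_n$ share one value of $v_n$. By (a) and (b), the chain has diameter at most $Qr_n$. By approximation, the same bound holds for chains in the closure $\overline\Gamma$.

**Step 2: Every short interval has a large gap.** Enlarge $n_1$ so that $r_n\ge cr_{n-1}$ for $n>n_1$. Let $J$ be a closed interval with endpoints in $\overline\Gamma$ and length $0<\ell\le Qr_{n_1}$. Let $n>n_1$ be the first index with $Qr_n<\ell$. Then $r_n\ge cr_{n-1}\ge c\ell/Q$.

By Step 1, no chain in $\overline\Gamma$ with steps shorter than $2cr_n$ joins the endpoints of $J$. So $J\setminus\overline\Gamma$ has a component of length at least
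$$2cr_n\ge h\ell,\qquad h:=2c^2/Q\in(0,1).$$

**Step 3: The dimension bound.** Let $s\in(0,1)$ solve $2\big((1-h)/2\big)^s=1$. Removing that component leaves two intervals, possibly single points, with endpoints in $\overline\Gamma$. Their lengths satisfy $\ell_1+\ell_2\le(1-h)\ell$. By concavity,
$$\ell_1^s+\ell_2^s\le2\big((1-h)\ell/2\big)^s=\ell^s.$$
Cover $\overline\Gamma$ by finitely many short intervals with endpoints in $\overline\Gamma$, and split the nondegenerate ones repeatedly. The largest length tends to zero, while the sum of $s$-th powers never increases. Thus
$$\dim_H\overline\Gamma\le s=\frac{\log2}{\log(2/(1-h))}.$$
As $c\uparrow1$, we have $h\to2/(K-1)$ and $s\to D(K)$. Taking the union over $N$ shows that the served set has dimension at most $D(K)$.

**Step 4: A matching grid.** Let $3<K'<K$, and choose $c\in(K'/K,1)$. Now put $h=2/(K'-1)$, $\beta=(1-h)/2$ and $r=r_n/c$. Let $C\subset[0,1]$ be the Cantor set obtained by repeatedly removing the middle fraction $h$. Its dimension is $\log2/\log(1/\beta)=D(K')$. Its level-$m$ intervals have length $\beta^m$ and are at least $h\beta^{m-1}$ apart.

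For large $n$, let $m$ be the largest integer with $h\beta^{m-1}\ge2r$. Then $\beta^m<2r/h=(K'-1)r$. Place a grid point at distance $r$ to the right of each level-$m$ interval. Deploy the smallest grid point at or above $\widetilde\tau$, or $\widetilde\tau$ itself if there is none. This rule is upward.

Suppose $q\in C$ and $F'(q)=1$. The grid point $v$ attached to the interval containing $q$ satisfies
$$q+r\le v\le q+K'r,$$
and every smaller grid point is at most $q-r$. The rule therefore deploys $v$ whenever $|\widetilde\tau-q|<r$. The point $v$ is accurate for large $n$, because
$$0\le F(v)-p\le(1+o(1))K'r_n/c\le Kr_n.$$
Finally, $|\widetilde\tau-q|\ge r$ implies $|U-p|\ge(1-o(1))r$. By (2) and a union bound over the two analysts,
$$1-I_n(F)\le4\rho_n^{(1-o(1))/c^2}\le\rho_n$$
for large $n$. So $F$ is served, and in particular so is $F_\theta$ for every $\theta\in C$. Letting $K'\uparrow K$ completes the proof. $\square$
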